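# TERMWISE ROBUST MATCHINGS AND CLUSTERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete graphs whose nonnegative edge weights satisfy the triangle inequality. Every such graph has a matching whose $p$th heaviest edge weighs, for every $p$, at least half as much as the $p$th heaviest edge of any other matching. The same holds for Hamiltonian cycles, and in both cases $\frac12$ is best possible. We also prove that for every $k$ there is a partition into $k$ clusters, with sizes differing by at most one, whose $p$th heaviest edge inside the clusters is, for every $p$, within a constant factor of that of any other such partition. This factor is very large, but it depends neither on $k$ nor on the graph. No constant factor is possible when two of the prescribed cluster sizes differ by three or more.

**Key words.** robust matching, coordinatewise approximation, maximum scatter tour, maximum clustering

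**AMS subject classifications.** 05C70, 05C85, 68W25

## 1. Introduction.

Let $G=(V,E)$ be the complete graph on $n$ vertices, with a weight $w(u,v)\ge0$ on each edge. For $F\subseteq E$, write $w_p(F)$ for the weight of the $p$th heaviest edge of $F$. A matching with $\lfloor n/2\rfloor$ edges is *perfect*. Hassin and Rubinstein [10] proved that some perfect matching $S$ satisfies
$$w_1(S)+\cdots+w_p(S)\ \ge\ \tfrac1{\sqrt2}\,\bigl(w_1(M)+\cdots+w_p(M)\bigr)$$
for every matching $M$ and every $p\le|M|$. They applied this to clustering in *metric* graphs, those whose weights satisfy the triangle inequality. We ask whether the comparison can be made term by term: is there a perfect matching $S$ with $w_p(S)\ge\alpha\,w_p(M)$ for all $M$ and $p$?

For general weights no constant $\alpha>0$ will do. Take four vertices, a path with weights $1,\Lambda,1$ for a large $\Lambda$, and zero weights elsewhere. We prove that for metric graphs the answer is positive and that the best constant is $\frac12$.

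In section 2, we define termwise robustness for an arbitrary family of solutions. A termwise robust solution simultaneously approximates the total weight, the lightest weight, the median weight, and every other monotone, symmetric, and homogeneous objective.

In section 3, we prove the theorem on matchings and its analogue for tours. The latter extends the $\frac12$-approximation of Arkin et al. [2] for the lightest edge of a metric tour to all $n$ edges at once, with no loss in the constant.

In section 4, we prove our main theorem. There is an absolute constant $\alpha>0$ such that, for every $k\le n$, a metric graph has a termwise $\alpha$-robust partition into $k$ clusters whose sizes differ by at most one. The constant given by the proof is minute. What the theorem shows is that the loss does not grow with the number of clusters, their size, or the spread of the weights. We know of no earlier termwise guarantee for any of these three maximization problems.

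In a metric graph we set $w(x,x)=0$ and allow distinct vertices at distance $0$. We write $B(x,s)=\{y: w(x,y)\le s\}$ and $b(x,s)=|B(x,s)|$. The *diameter* of a vertex set is the largest distance within it.

## 2. Termwise robustness.

Let $\mathcal F$ be a family of edge sets, all of the same cardinality $N$. We call $S\in\mathcal F$ *termwise $\alpha$-robust* if
$$w_p(S)\ge\alpha\,w_p(F)\qquad\text{for all }F\in\mathcal F,\quad p=1,\dots,N.$$
This is the coordinatewise notion of approximation studied in fair resource allocation by Kleinberg, Rabani, and Tardos [14] and by Kumar and Kleinberg [15]. The work that followed [10] compares partial sums instead. It includes extensions to matroid intersection [8] and independence systems [13], and randomized strategies [16].

THEOREM 2.1. *A solution is termwise $\alpha$-robust if and only if it is an $\alpha$-approximation for maximizing every function $f$ of the $N$ edge weights that is symmetric, nondecreasing, and satisfies $f(\lambda y)=\lambda f(y)$ for $\lambda\ge0$.*

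*Proof.* If $S$ is termwise $\alpha$-robust and $F\in\mathcal F$, then
$$f(w_1(S),\dots,w_N(S))\ge f(\alpha w_1(F),\dots,\alpha w_N(F))=\alpha f(w_1(F),\dots,w_N(F)).$$
Conversely, the $p$th largest weight is itself such a function. □

Let $m(F,s)$ be the number of edges of $F$ of weight at most $s$. To prove that $S$ is termwise $\frac1C$-robust, it suffices to show that
$$m(S,s)\le m(F,Cs)\qquad\text{for all }F\in\mathcal F,\quad s\ge0. \tag{2.1}$$
Indeed, for $s=w_p(S)$ the left side is at least $N-p+1$, and so $w_p(F)\le Cs$.

**2.1. An exchange lemma.** Fix thresholds $\theta_1\ge\theta_2\ge\cdots$. A list of $j$ numbers is *good* if, for each $p\le j$, at least $p$ of its entries are $\ge\theta_p$. The next lemma lengthens a good list by trading one entry for two.

LEMMA 2.2. *Let $a_1,\dots,a_{j-1}$ be a good list and let $r\ge1$ be an integer. Suppose that each $a_h$ is given $r$ pairs of numbers, called its options, and that all numbers in these pairs are at most $a_h$. Suppose also that for each $p\le j$, at least $rp$ of the $2r(j-1)$ numbers in the options are $\ge\theta_p$. Then some $a_h$ can be replaced by the two numbers of one of its options so that the new list is good.*

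*Proof.* There are $r(j-1)$ options, and they contain at least $rj$ numbers that are $\ge\theta_j$. Hence some option has both numbers $\ge\theta_j$. Among these options choose one whose larger number, $\lambda$, is maximum. Suppose that it belongs to $a_h$, and make the replacement. All $j$ entries of the new list are $\ge\theta_j$.

Let $p<j$. If $\theta_p\le\lambda$, then the number of entries $\ge\theta_p$ has not decreased. If $\theta_p>\lambda$, then by the choice of $\lambda$ every option contains at most one number $\ge\theta_p$, and the chosen option contains none. The options of $a_h$ thus contain at most $r-1$ such numbers, and the other options contain at least $r(p-1)+1$. These numbers belong to at least $p$ entries other than $a_h$. Each of these entries is $\ge\theta_p$ and remains in the list. □

## 3. Termwise robust matchings.

Here $\mathcal F$ is the family of perfect matchings. Every matching extends to a perfect one, so the guarantee also holds against smaller matchings.

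We first show that no constant above $\frac12$ is possible, even on a line. Place four vertices at $-1,0,0,1$. Every perfect matching has weights $(1,1)$ or $(2,0)$. The first kind achieves only $\frac12$ at $p=1$, and the second achieves $0$ at $p=2$. The algorithm of [10], which maximizes the sum of the squared weights, returns the second kind, and so does the greedy algorithm.

THEOREM 3.1. *Every metric graph has a termwise $\frac12$-robust perfect matching, and one can be found in polynomial time.*

For $p=1,\dots,n-1$, let $\tau_p$ be the largest number such that every vertex is incident to at least $p$ edges of weight $\ge\tau_p$. Then $\tau_1\ge\tau_2\ge\cdots$. The theorem follows from the next two lemmas.

LEMMA 3.2. *In a metric graph, there is a set of at most $p-1$ vertices that meets every edge heavier than $2\tau_p$. Consequently, $w_p(M)\le2\tau_p$ for every matching $M$ with at least $p$ edges.*

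*Proof.* By the maximality of $\tau_p$, some vertex $v$ has at most $p-1$ vertices outside $B(v,\tau_p)$. This ball has diameter at most $2\tau_p$. □

LEMMA 3.3. *For arbitrary weights, a perfect matching $S$ with $w_p(S)\ge\tau_p$ for all $p\le\lfloor n/2\rfloor$ can be found in polynomial time.*

*Proof.* Use the thresholds $\theta_p=\tau_p$, and call a set of edges good if its list of weights is good. Given a good matching $S$ with $j-1<\lfloor n/2\rfloor$ edges, we construct one with $j$ edges.

As long as there are an uncovered vertex $u$ and an edge $xy\in S$ with $w(u,x)>w(x,y)$, replace $xy$ by $ux$. The matching stays good. Each replacement increases the sum of the ranks of its edges in the order by weight, so there are $O(n^3)$ replacements.

If two uncovered vertices are now joined by an edge of weight $\ge\tau_j$, add this edge. Otherwise, fix two uncovered vertices $u$ and $v$, and give each $xy\in S$ the two options
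$$\bigl(w(u,x),\,w(v,y)\bigr)\qquad\text{and}\qquad\bigl(w(u,y),\,w(v,x)\bigr).$$
All four numbers are at most $w(x,y)$. For $p\le j$, each of $u$ and $v$ is incident to at least $p$ edges of weight $\ge\tau_p$, and all such edges lead to covered vertices. Lemma 2.2 therefore applies with $r=2$. Replacing the edge that it selects by the two edges of the selected option gives a good matching with $j$ edges. □

**3.1. Tours.** A *tour* is a Hamiltonian cycle. Arkin et al. [2] used Dirac's theorem [5] to find a metric tour whose lightest edge is at least half the best possible. They also showed that no polynomial algorithm guarantees a larger constant unless P = NP. Their guarantee is the case $p=n$ of the next theorem.

THEOREM 3.4. *Every metric graph with $n\ge3$ has a termwise $\frac12$-robust tour, and one can be found in polynomial time. For $\alpha>\frac12$, a termwise $\alpha$-robust tour need not exist.*

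*Proof.* On the points $-1,0,0,1$, every tour has weights $(1,1,1,1)$ or $(2,1,1,0)$. This proves the last statement.

Let $\theta_p=\tau_{\lceil p/2\rceil}$. By Lemma 3.2, a tour $F$ has at most $2(\lceil p/2\rceil-1)<p$ edges heavier than $2\theta_p$, so $w_p(F)\le2\theta_p$. It remains to construct a tour that is good for these thresholds.

Stage $j=1,\dots,n$ starts with a Hamiltonian path $P=v_1\cdots v_n$ whose $j-1$ heaviest edges are good. Give the edge $e_h=v_hv_{h+1}$ the single option formed by $v_1v_{h+1}$ and $v_hv_n$. Replacing $e_h$ by either of these edges gives a Hamiltonian path, and replacing it by both gives a tour. This is also true for $h=1$ and $h=n-1$, where one of the two is $e_h$ itself.

While some $e_h$ is lighter than an edge of its option, replace it by that edge and renumber the path. As before, there are $O(n^3)$ replacements, and the $j-1$ heaviest edges stay good. If $P$ now has at least $j$ edges of weight $\ge\theta_j$, the stage ends.

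Otherwise, the edges of $P$ of weight $\ge\theta_j$ are exactly its $j-1$ heaviest. The first members of the options run through all edges at $v_1$, and the second members run through all edges at $v_n$. Thus, for $p\le j$, at least $2\lceil p/2\rceil\ge p$ members have weight $\ge\theta_p$. Each of them belongs to an edge of $P$ that is at least as heavy, and hence to one of the $j-1$ heaviest. Lemma 2.2 with $r=1$ gives a tour whose $j$ heaviest edges are good. If $j=n$, we are done. If $j<n$, delete a lightest edge of the tour and begin the next stage. □

The exchanges used here are those of the classical proofs of the theorems of Dirac and Ore [5, 18]. Lemma 2.2 selects one that respects all thresholds at once. The closest result we know is the rainbow Dirac theorem of Joos and Kim [12]. It forms a perfect matching or a tour by taking one edge from each of several graphs, all of minimum degree at least $n/2$. Our threshold graphs are nested, but their minimum degrees can be as small as $1$.

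## 4. Clustering.

A *$k$-clustering* is a coloring $\chi:V\to\{1,\dots,k\}$, and its clusters are the color classes. Let $I(\chi)$ be the set of *inner* edges, those with both ends in one cluster. We say that $\chi$ is *balanced on* $Q\subseteq V$ if the numbers of vertices of $Q$ in any two clusters differ by at most one. It is *balanced* if it is balanced on $V$. Clusterings with the same cluster sizes have equally many inner edges, so the definition of section 2 applies to them.

For metric graphs, the total weight of $I(\chi)$ was approximated by Feo and Khellaf [6] for equal sizes, and by Hassin and Rubinstein [10, 11] for prescribed sizes. Maximizing the lightest inner edge is known as maximum dispersion [7]. For balanced clusterings of metric graphs, the Hajnal–Szemerédi theorem [9] gives the factor $\frac12$ for this objective. The two objectives are combined in a bicriterion problem in [4].

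Two examples limit what can be proved termwise.

*For $k\ge2$ clusters of size $c\ge2$, no constant above $\frac12$ is possible.* On a line, place $(c-1)k$ vertices at $0$, one at $-1$, and $k-1$ at $1$. A clustering with positive termwise robustness must minimize the number of inner edges of weight $0$. It therefore has exactly one nonzero point in each cluster, and its heaviest inner edge weighs $1$. Another clustering has an inner edge of weight $2$.

*For prescribed sizes $c_1\ge\cdots\ge c_k\ge1$ with $c_1\ge c_k+3$, no positive constant is possible.* Take a set $X$ of $k$ vertices at mutual distance $0$. Let the other vertices be at distance $1$ from each other and at distance $\Lambda>1$ from $X$. Positive termwise robustness forces one vertex of $X$ into each cluster. Now exchange the vertex of $X$ in the smallest cluster with a vertex of the largest cluster that is not in $X$. The number of inner edges of weight $\Lambda$ grows by
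$$2(c_1-2)-(c_1-1)-(c_k-1)=c_1-c_k-2>0.$$
Hence no clustering is better than termwise $\frac1\Lambda$-robust.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. For every metric graph and every $1\le k\le n$, there is a balanced $k$-clustering $\chi$ such that*
$$m(I(\chi),s)\le m(I(\psi),Cs) \tag{4.1}$$
*for every $s\ge0$ and every $k$-clustering $\psi$, balanced or not. In particular, $\chi$ is termwise $\frac1C$-robust among the balanced $k$-clusterings. For rational weights, a randomized algorithm finds such a $\chi$ in expected polynomial time.*

Inequality (4.1) allows no loss in the number of edges. We meet it by treating two kinds of regions at each scale. Where balls grow slowly, the vertices fall into separated sets of small diameter, and we balance $\chi$ exactly on these sets. Where balls grow quickly, it is enough to spread the colors evenly up to a constant factor, since the growth forces many more inner edges on $\psi$ at a larger scale.

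The first lemma lets us impose both requirements together. A family of sets is *laminar* if any two of its members are disjoint or nested. The proof adapts Alon's halving argument for the strong chromatic number [1], which deals with disjoint sets of size $k$. Related questions for matroids are treated in [3]. Put $D=2^{4098}$.

LEMMA 4.2. *Let $H$ be a graph on $V$ with maximum degree $\Delta\le k/D$, and let $\mathcal L$ be a laminar family on $V$. Then $H$ has a proper $k$-coloring that is balanced on every member of $\mathcal L$, and one can be found in expected polynomial time.*

*Proof.* Order $V$ so that every member of $\mathcal L$ is an interval, and assign the colors cyclically. This initial coloring is balanced on every member of $\mathcal L$, so we may assume that $\Delta\ge1$.

For $U\subseteq V$, construct a set $\Pi$ of disjoint pairs as follows. Scan the sets $Q\in\mathcal L$ by increasing size, and pair up the still unpaired vertices of $Q\cap U$, leaving at most one. A *halving* of $U$ is a partition into two sides that separates every pair of $\Pi$. It divides each $Q\cap U$ into two parts whose sizes differ by at most one. We need two kinds of halvings.

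(a) *For any matching $M$ on $U$, some halving separates the ends of every edge of $M$.* This holds because the union of the two matchings $M$ and $\Pi$ is bipartite.

(b) *If the degrees in $H[U]$ are at most $d$, where $d\ge2^{12}$, then for some halving both sides induce graphs with degrees at most $d/2+d^{2/3}$.*

To prove (b), call the pairs of $\Pi$ and the unpaired vertices *units*, and place each unit by an independent fair coin. Fix $v\in U$ and condition on the coin of its unit. That unit puts no neighbor of $v$ on the side of $v$. Every other unit puts zero or one there, with mean half the number of neighbors that it contains. By Hoeffding's inequality, the probability that $v$ has more than $d/2+d^{2/3}$ neighbors on its side is at most $\exp(-2d^{1/3})$.

This event depends on at most $d+1$ coins, and each coin affects at most $2(d+1)$ such events. By the local lemma, events of probability at most $\pi$, each sharing coins with at most $\nu$ events including itself, can all be avoided if $e\pi\nu\le1$. Moser and Tardos [17] find such an outcome in expected polynomial time. Since $2e(d+1)^2\exp(-2d^{1/3})<1$ for $d\ge2^{12}$, (b) follows.

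Let $d_j=2^{11}(2^j+2^{2j/3})$, so that $d_0=2^{12}$ and $d_j\le2^{12+j}$. Since $2^{-2/3}>\frac58$, for $j\ge1$ we have
$$d_{j-1}-\tfrac12d_j=2^{11}\bigl(2^{-2/3}-\tfrac12\bigr)2^{2j/3}\ge2^8\,2^{2j/3}\ge d_j^{2/3}.$$
Thus (b) lowers a degree bound $d_j$ to $d_{j-1}$.

Start with any $U\subseteq V$, and halve all current parts in each round. After $j=\lceil\log_2\Delta\rceil$ rounds of (b), the degrees within the parts are at most $4096$. By Vizing's theorem, the edges within each part form at most $4097$ matchings. After $4097$ rounds of (a), all parts are therefore independent.

Let $h=\lfloor\log_2k\rfloor$. Since $2^{j+4097}<D\Delta\le k$, we have used at most $h$ rounds. Complete $h$ rounds with arbitrary halvings. This partitions $U$ into $2^h$ independent sets, some possibly empty. For every $Q\in\mathcal L$, each of them contains $\lfloor|Q\cap U|/2^h\rfloor$ or $\lceil|Q\cap U|/2^h\rceil$ vertices of $Q$.

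Apply this to the union $U$ of the first $2^h$ classes of the initial coloring, and recolor $U$ accordingly with the same colors. If every color appeared $a$ or $a+1$ times in $Q$, this remains true. Then do the same with the last $2^h$ colors. Since $k<2^{h+1}$, every color class is now independent. □

Next we construct a graph of small degree whose independent sets are sparse at every scale. The greedy choice of disjoint balls is the usual Vitali covering argument.

LEMMA 4.3. *For every metric graph and every integer $1\le q\le n$, there is a graph $H$ on $V$ with maximum degree at most $2(q-1)$ and the following property. If $J$ is independent in $H$ and $|J\cap B(x,s)|\ge2$ for some $x\in J$ and $s\ge0$, then*
$$|J\cap B(x,s)|\le\frac2q\,b(x,13s).$$

*Proof.* Let $r(y)$ be the least radius with $b(y,r(y))\ge q$. Join distinct vertices $y$ and $y'$ in $H$ if $w(y,y')<\min\{r(y),r(y')\}$. This gives each vertex at most $q-1$ neighbors.

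Now scan the vertices by nondecreasing $r$. Make $y$ a *center*, assigned to itself, if $B(y,r(y))$ is disjoint from $B(z,r(z))$ for all earlier centers $z$. Otherwise, assign $y$ to an earlier center whose ball it meets. If $y$ is assigned to $z$, then $r(z)\le r(y)$ and $w(y,z)\le2r(y)$. For each center, list its assigned vertices in the order of the scan, and cut the list into consecutive *blocks* of $q$ vertices, the last possibly shorter. Make every block a clique of $H$. This adds at most $q-1$ to each degree.

Suppose that $x,y\in J$ are distinct and $w(x,y)\le s$. Then $r(x)\le s$ or $r(y)\le s$, so $b(x,2s)\ge q$. Hence every vertex of $B(x,s)$ has $r\le3s$.

Let $Z$ be the set of centers to which the vertices of $B(x,s)$ are assigned. Each $z\in Z$ satisfies $w(x,z)\le7s$ and $r(z)\le3s$. The balls $B(z,r(z))$ are disjoint and lie in $B(x,10s)$, so $|Z|\le b(x,10s)/q$.

For $z\in Z$, let $n_z$ be the number of vertices assigned to $z$ that have $r\le3s$. These vertices form an initial segment of the list of $z$, and they lie in $B(z,6s)\subseteq B(x,13s)$. The number of blocks meeting $B(x,s)$ is therefore at most
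$$\sum_{z\in Z}\Bigl\lceil\frac{n_z}q\Bigr\rceil\le\frac{b(x,13s)}q+|Z|\le\frac2q\,b(x,13s).$$
Each block contains at most one vertex of $J$. □

The third lemma collects the regions of slow growth, over all scales, into one laminar family.

LEMMA 4.4. *Let $G$ be metric, let $L\ge2$ be an integer, and put $K=6L$. Let $t_0>0$ and $t_i=K^it_0$. There are families $\mathcal C_0,\mathcal C_1,\dots$, each consisting of disjoint vertex sets called cells, such that their union is laminar and, for every $i$,*

(i) *each cell of $\mathcal C_i$ has diameter at most $Kt_i$;*

(ii) *vertices in different cells of $\mathcal C_i$ are more than $t_i$ apart;*

(iii) *if $x$ lies in no cell of $\mathcal C_i$, then $b(x,2Kt_i)\ge L\,b(x,t_i)$.*

*Proof.* Suppose that the earlier families have been built, and write $t=t_i$. Call $x$ *slow* if $b(x,2Kt)<L\,b(x,t)$. Join two slow vertices if their distance is at most $3t$. We claim that each component of the resulting graph has diameter less than $6(L-1)t$.

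Otherwise, a path of slow vertices starts at some $x$ and reaches distance at least $6(L-1)t$ from $x$. For $h=0,\dots,L-1$, let $x_h$ be its first vertex with $w(x,x_h)\ge6ht$. Then $w(x,x_h)<6ht+3t$. The $L$ balls $B(x_h,t)$ are therefore disjoint and lie in $B(x,Kt)$. Choose $h$ with $b(x_h,t)$ minimum. The ball $B(x_h,2Kt)$ contains all $L$ balls, so $x_h$ is not slow. This contradiction proves the claim.

Form one cell from each component by adding to it all the inclusionwise maximal earlier cells that meet it. By (i), earlier cells have diameter at most $t$, so every added vertex is within $t$ of the component. This gives (i) for the new cells. It also gives (ii), since different components are more than $3t$ apart. Every slow vertex is covered, which gives (iii). Finally, the maximal earlier cells are disjoint, so each of them is contained in a new cell or is disjoint from all new cells. Thus the union remains laminar. □

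We can now define the clustering. Assume that some weight is positive, since otherwise any balanced clustering satisfies (4.1). Put $L=40D$ and $K=6L$.

ALGORITHM 4.5.

1. *Construct the graph $H$ of Lemma 4.3 with $q=\lceil k/(2D)\rceil$.*
2. *Let $t_0$ be the least positive weight divided by $32K$. Construct the families $\mathcal C_i$ of Lemma 4.4, up to the first $i$ for which $t_i$ is at least $13$ times the diameter of $V$. Let $\mathcal L$ consist of $V$ and all the cells.*
3. *Return a proper $k$-coloring $\chi$ of $H$ that is balanced on every member of $\mathcal L$.*

Since $2(q-1)<k/D$, Lemma 4.2 carries out step 3. For rational weights the number of scales is polynomial in the input length, so the expected running time is polynomial.

*Proof of Theorem 4.1.* We prove (4.1) with $C=208K^2$. Termwise robustness then follows from (2.1).

Let $\varphi(a)$ be the least number of inner edges in a $k$-clustering of $a$ vertices. Balanced clusterings attain it, so $\varphi(a)=\sum_{j=0}^{a-1}\lfloor j/k\rfloor$. This formula and the Cauchy–Schwarz inequality show that, for $a\ge1$,
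$$\frac{\varphi(a)}a\ \text{ is nondecreasing}\qquad\text{and}\qquad\frac{\varphi(a)}a\ge\frac12\Bigl(\frac ak-1\Bigr). \tag{4.2}$$

We may assume that $s$ is at most the diameter of $V$, since the left side of (4.1) is constant from there on. Let $t=t_i$ be the first scale with $t_i\ge13s$, and let $R=2Kt$. From now on, a cell means a member of $\mathcal C_i$, and a vertex is *free* if it lies in no cell. Let $g(x)$ be the number of inner edges of $\chi$ at $x$ that weigh at most $s$.

By Lemma 4.4(ii), an edge of weight at most $s$ lies within a cell or has a free end. Since $\chi$ is balanced on every cell,
$$m(I(\chi),s)\le\sum_{Q\in\mathcal C_i}\varphi(|Q|)+\sum_{x\text{ free}}g(x). \tag{4.3}$$
Lemma 4.3, applied to the cluster of $x$, gives $g(x)\le\frac{4D}k\,b(x,13s)$. By Lemma 4.4(iii), every free vertex therefore satisfies
$$b(x,R)\ge40D\,b(x,13s)\ge10k\,g(x). \tag{4.4}$$

We now construct a partition of $V$ into sets of diameter at most $8R$ within which every clustering has at least as many inner edges as the right side of (4.3).

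For $x\in V$, let $A(x)$ be the union of $B(x,R)$ and all cells that meet it. Then $A(x)\subseteq B(x,2R)$, and $A(x)$ consists of whole cells and free vertices. Scan the vertices by nonincreasing $|A(x)|$. *Select* $x$ if $A(x)$ is disjoint from $A(z)$ for all previously selected $z$. For every $x$ we can fix a selected vertex $z(x)$, possibly $x$ itself, such that $A(z(x))$ meets $A(x)$ and is at least as large. Thus
$$w(x,z(x))\le4R\qquad\text{and}\qquad|A(z(x))|\ge b(x,R). \tag{4.5}$$

For each selected $z$, let $f_z$ be the number of free vertices in $A(z)$. *Anchor* the $\lfloor f_z/2\rfloor$ of them with the smallest values of $g$. Call all other free vertices of $V$ *mobile*. Then
$$\sum_{x\text{ free}}g(x)\le\sum_{x\text{ mobile}}2g(x). \tag{4.6}$$

For each selected $z$, let $P_z$ consist of the cells and anchored vertices in $A(z)$, together with all mobile vertices $x$ for which $z(x)=z$. The nonempty sets $P_z$ and the remaining cells form a partition $\mathcal P$ of $V$. Since $P_z\subseteq B(z,4R)$, every part has diameter at most $8R$. If a mobile vertex $x$ lies in $P_z$, then (4.4) and (4.5) give
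$$|P_z|\ge|A(z)|-\Bigl\lceil\frac{f_z}2\Bigr\rceil+1\ge\frac{|A(z)|}2\ge5k\,g(x).$$

For each $P\in\mathcal P$, divide the amount $\varphi(|P|)$ equally among the vertices of $P$. Each cell $Q$ lies within one part, so by (4.2) its vertices together receive at least $\varphi(|Q|)$. A mobile vertex with $g(x)\ge1$ receives at least $(5g(x)-1)/2\ge2g(x)$. All shares are nonnegative. With (4.3) and (4.6), this yields
$$m(I(\chi),s)\le\sum_{P\in\mathcal P}\varphi(|P|).$$

Any $k$-clustering $\psi$ has at least $\varphi(|P|)$ inner edges within each $P\in\mathcal P$, and these edges weigh at most $8R=16Kt$. Hence
$$m(I(\chi),s)\le m(I(\psi),16Kt).$$
If $i\ge1$, then $t<13Ks$, so $16Kt<Cs$. If $i=0$, then $16Kt$ is below the least positive weight, so the right side equals $m(I(\psi),0)$. In both cases (4.1) follows. □

The proof gives $C<2^{8220}$, and we have not tried to reduce this value. For clusters of size two, Theorem 3.1 shows that the best termwise robustness is exactly $\frac12$. We do not know whether $\frac12$ can be attained for all balanced clusterings of metric graphs. We also leave open the case in which the largest and smallest prescribed sizes differ by exactly two.
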